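\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\Disc}{\mathbb D}
\newcommand{\Circ}{\mathbb T}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\begin{document}
\begin{frontmatter}

\title{Complex metrics in Lurie systems and the exact oscillation threshold of networks with Lipschitz feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a time-invariant Lurie system, possibly with many equilibria, cannot oscillate. We derive a sufficient condition in the form of a Riccati inequality on the null vectors of a complex symmetric matrix. It yields an energy function and implies that every bounded solution approaches the set of equilibria. The proof solves a non-variational analogue of Plateau's problem. The condition is sharp for the networks $\dot x=-Dx+Wf(x)$ and $\dot x=-Dx+f(Wx)$, with any symmetric positive definite decay matrix~$D$ and any square weight matrix~$W$. For these we give an explicit threshold on the Euclidean Lipschitz constant of~$f$. Below it, every bounded solution converges to an equilibrium, for every~$f$. Above it, some linear (in general non-diagonal)~$f$ produces a periodic solution. Thus a multistable form of Kalman's conjecture holds for these networks in every dimension. The threshold can exceed the limit of $2$-contraction by an arbitrarily large factor.
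\end{abstract}

\begin{keyword}
Multistability, absolute stability, Kalman conjecture, $2$-contraction, Plateau problem, real stability radius, Hopfield network.
\end{keyword}

\end{frontmatter}

\section{Introduction}
Let the linear time-invariant system $\dot x=Ax+Bu$, $y=Cx$, with $x\in\R^n$, $u\in\R^m$ and $y\in\R^q$, be placed in feedback with a static nonlinearity $u=-\Phi(y)$. This gives the Lurie system
\be\label{eq:lurie}
\dot x=Ax-B\Phi(Cx).
\ee
Two important instances are the Hopfield-type and firing-rate networks
\begin{align}
\dot x&=-Dx+Wf(x),\label{eq:hop}\\
\dot x&=-Dx+f(Wx),\label{eq:fr}
\end{align}
where $D$ holds the decay rates and $W$ the weights. Such systems are often designed to have several equilibria. The absolute stability problem then takes the following form: how large can the Lipschitz constant of the feedback be before some admissible nonlinearity makes the loop oscillate?

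In the spirit of Kalman's conjecture, one may hope that it is enough to test linear feedbacks. For general Lurie systems this fails already when $n=4$ and $m=q=1$~\citep{barabanov,bernat}.

Several sufficient conditions are available. The energy functions of~\cite{cohen} and~\cite{hopfield} need symmetric weights. Criteria of Popov type use the potential of~$\Phi$, so they need $\Phi$ to be a gradient (see, e.g.,~\cite{leonov}). Contraction conditions, such as the recent sharp ones of~\cite{gokhale}, allow at most one equilibrium. \cite{miranda} allow several, under a uniform splitting into dominant and non-dominant modes.

The closest earlier work is based on $2$-contraction, that is, on exponential decay of areas~\citep{smith,muldowney,limuldowney,wu}. \cite{ofir22} gave a Riccati inequality with compound matrices that guarantees $k$-contraction of a Lurie system, and applied it to~\eqref{eq:hop} with $D=\alpha I_n$. \cite{ofir24} treated diagonal~$D$. If $\alpha_1,\alpha_2>0$ are the two smallest decay rates and $f$ is $C^1$ with Lipschitz constant~$L$, then their condition for convergence is
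\be\label{eq:old}
2L^2\big(\sigma_1^2(W)+\sigma_2^2(W)\big)<(\alpha_1+\alpha_2)^2 .
\ee
Later work added state-dependent metrics~\citep{ofir23}, small-gain theorems~\citep{angeli}, and conditions that avoid compounds~\citep{cecilia,matveev}. Every proof of convergence via $2$-contraction has the same limitation. It fails as soon as one saddle has two eigenvalues with a positive sum, although such a saddle need not cause any oscillation.

Here, we replace the positive definite metric of $2$-contraction by a complex symmetric one. The resulting criterion (Thm.~\ref{thm:main}) applies to systems that are $2$-contractive in a constant Euclidean metric and have a bounded Jacobian, to gradient systems, and to systems that are neither. Its proof spans a closed curve by a harmonic disc that is conformal for the complex metric. For a real metric this is a minimal surface. For a complex metric we obtain the disc by degree theory.

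We then answer the question above for~\eqref{eq:hop} and~\eqref{eq:fr}, with any symmetric $D\succ0$ and any square~$W$. Let $G$ be the transfer function of the linear part, and let
\be\label{eq:nu}
\nu(G):=\inf_{\tau>0}\sigma_2(G_\tau),\quad
G_\tau:=\begin{bmatrix}G(0)&\tau G'(0)\\0&G(0)\end{bmatrix}.
\ee
If $L\nu(G)<1$ then all bounded solutions converge, for every $L$-Lipschitz~$f$. If $L\nu(G)>1$ then a linear $L$-Lipschitz~$f$ generates an oscillation (Thm.~\ref{thm:net}). As in~\eqref{eq:old}, $f$ is not required to act coordinatewise. We do not treat the case $L\nu(G)=1$.

We write $z^T$ for the transpose and $z^*$ for the conjugate transpose. All vector norms~$|\cdot|$, matrix norms~$\|\cdot\|$ and Lipschitz constants are Euclidean. Singular values~$\sigma_j$, and eigenvalues~$\lambda_j$ of real symmetric matrices, are listed in decreasing order. The notation $X\succ0$ means that $X$ is real, symmetric and positive definite. A solution is called bounded if it is bounded on~$[0,\infty)$. The open unit disc is~$\Disc$, and $\Circ:=\R/2\pi\mathbb Z$. For $s,t\in\Circ$, $|t-s|$ is the distance on~$\Circ$.

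Section~\ref{sec:prelim} collects the tools. The general criterion is proved in Section~\ref{sec:main}, and the threshold in Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Complex metrics}
\begin{Definition}
A \emph{complex metric} is a matrix $P=P^T\in\Cx^{n\times n}$ with $\im P\succ0$. A vector $z\in\Cx^n$ is \emph{null} for~$P$ if $z^TPz=0$.
\end{Definition}

\begin{Example}\label{exa:real}
Let $P=e^{i\vartheta}Q^2$, with $Q\succ0$ and $0<\vartheta<\pi$. Then $z$ is null if and only if $Q\re z$ and $Q\im z$ are orthogonal and have equal length. Hence a real symmetric~$X$ satisfies $z^*Xz<0$ for all null $z\neq0$ if and only if
\[
\lambda_1(Q^{-1}XQ^{-1})+\lambda_2(Q^{-1}XQ^{-1})<0,
\]
that is, if and only if the second additive compound of $Q^{-1}XQ^{-1}$ is negative definite.
\end{Example}

For every complex metric~$P$ there is a constant~$K$ with the following two properties. First,
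\be\label{eq:qc}
|\re z|\le K|\im z|\quad\text{for every null } z.
\ee
Indeed, for $z=a+ib$ the imaginary part of $z^TPz=0$ reads $a^T(\im P)a=b^T(\im P)b-2a^T(\re P)b$.

Second, if $b,v\in\R^n$ are linearly independent then, as polynomials in~$\psi$,
\be\label{eq:roots}
(b-\psi v)^TP(b-\psi v)=v^TPv\,(\psi-\psi_-)(\psi-\psi_+),
\ee
where $\psi_\pm=\psi_\pm(b,v)$ are smooth functions of~$(b,v)$ and
\be\label{eq:rootbd}
\im\psi_-<0<\im\psi_+,\qquad |\psi_\pm|\le K|b|/|v|.
\ee
To see this, note that $\im P\succ0$ excludes real roots and gives $|v^TPv|\ge\lambda_n(\im P)|v|^2$, which yields the bound. The same holds while $\re P$ is scaled down to zero, and at that point the two roots are conjugate. So there is one simple root in each open half-plane.

\subsection{Harmonic maps and fixed points}
Write $\zeta=\zeta_1+i\zeta_2=re^{i\theta}$. If $h:\Disc\to\R^n$ is harmonic then
\[
z_h:=\frac{\partial h}{\partial\zeta_1}-i\frac{\partial h}{\partial\zeta_2}
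\]
is holomorphic, and $\zeta z_h=rh_r-ih_\theta$. By Privalov's theorem~\citep[Ch.~III]{zygmund}, the conjugation operator
\[
(\mathcal Hg)(\theta):=\frac1{2\pi}\,\mathrm{p.v.}\!\int_\Circ g(\theta')\cot\frac{\theta-\theta'}2\,d\theta'
\]
preserves the H\"older class~$C^{1/2}(\Circ)$. Consequently, if the boundary values of~$h$ have a derivative in~$C^{1/2}$, then $h$ is $C^1$ on the closed disc and $h_r=\mathcal Hh_\theta$ on the circle.

We also use a standard consequence of the Leray--Schauder degree~\citep[Ch.~2]{deimling}. Let $\mathcal U$ be a bounded open subset of a Banach space, and let $(p,\rho)\mapsto\mathcal T_p\rho$ be continuous on $[0,1]\times\overline{\mathcal U}$, with relatively compact range in that space. Suppose that no~$\mathcal T_p$ has a fixed point on~$\partial\mathcal U$. Suppose also that $\mathcal T_0$ has exactly one fixed point, is Fr\'echet differentiable there, and that~$1$ is not an eigenvalue of the derivative. Then $\mathcal T_1$ has a fixed point.

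\subsection{The real stability radius}
For a complex matrix $Z=X+iY$, with $X,Y$ real, let $1/\mu_\R(Z)$ be the infimum of~$\|\Delta\|$ over all real~$\Delta$ with $\det(I-\Delta Z)=0$. \cite{qiu} proved that
\be\label{eq:qiu}
\mu_\R(Z)=\inf_{0<\beta\le1}\sigma_2\begin{bmatrix}X&\beta^{-1}Y\\-\beta Y&X\end{bmatrix}.
\ee

\section{Main results}\label{sec:main}
We state the criterion for a general vector field and then specialize it to~\eqref{eq:lurie}.

\begin{Theorem}\label{thm:main}
Let $F:\R^n\to\R^n$ be locally Lipschitz, with Jacobian~$J$. Suppose that there exist $M\in\Cx^{n\times n}$ and $P=P^T\in\Cx^{n\times n}$ such that
\be\label{eq:MP}
|z^T(M-P)z|<\im(z^*Mz)\ \text{ for all } z\in\Cx^n\setminus\{0\},
\ee
and, for almost every~$x$,
\be\label{eq:null}
\re\big((Mz)^*J(x)z\big)\le0\ \text{ whenever } z^TPz=0.
\ee
Then there exist $\kappa>0$, depending only on $M$ and~$P$, and $V:\R^n\to\R$ with the following properties. For all $x,x'$,
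\be\label{eq:Vlip}
|V(x)-V(x')|\le4\kappa^2|x-x'|\max_{[x,x']}|F| ,
\ee
where $[x,x']$ is the line segment. Every solution of $\dot x=F(x)+d(t)$ on $[t_0,t_1]$, with $d$ square integrable, satisfies
\be\label{eq:diss}
V(x(t_1))-V(x(t_0))\le\int_{t_0}^{t_1}\big(\kappa^2|d|^2-|\dot x|^2\big)\,dt .
\ee
In particular, every bounded solution of $\dot x=F(x)$ approaches the set of equilibria.
\end{Theorem}

Taking $z$ real in~\eqref{eq:MP} shows that $P$ is a complex metric.

\begin{Corollary}\label{cor:lurie}
Suppose that $M$ and $P=P^T$ satisfy~\eqref{eq:MP}, and that
\be\label{eq:ari}
z^*\big(M^*A+A^TM+M^*BB^TM+C^TC\big)z\le0
\ee
whenever $z^TPz=0$. Then the conclusions of Thm.~\ref{thm:main} hold for~\eqref{eq:lurie}, for every $1$-Lipschitz $\Phi:\R^q\to\R^m$.
\end{Corollary}
\begin{pf}
Almost everywhere $J=A-BZ$, where $Z$ is the Jacobian of $x\mapsto\Phi(Cx)$. We have $|Zz|\le|Cz|$ for real~$z$, and hence for complex~$z$. Thus
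\[
-2\re\big((B^TMz)^*Zz\big)\le|B^TMz|^2+|Cz|^2,
\]
and~\eqref{eq:ari} implies~\eqref{eq:null}. \qed
\end{pf}

\begin{Remark}
By Example~\ref{exa:real}, the strict compound Riccati inequality of~\cite{ofir22} for $k=2$ says that~\eqref{eq:ari} holds strictly, for $z\ne0$, with $M=P=Q^2$. It then holds with $M=P=e^{i\vartheta}Q^2$ for small $\vartheta>0$, and this pair satisfies~\eqref{eq:MP}. The same rotation works for any system with a bounded Jacobian that is $2$-contractive in the metric~$Q^2$. At $\vartheta=\pi/2$, condition~\eqref{eq:null} holds whenever $Q^2J$ is symmetric, that is, for gradient systems. Section~\ref{sec:app} uses metrics that are in general not multiples of a real matrix.
\end{Remark}

The proof of Thm.~\ref{thm:main} rests on the next lemma. Following the approach of~\cite{douglas} to Plateau's problem, we take the boundary parametrization as the unknown. We append a circle to the curve, so that it has a convex projection, as in the classical setting of~\cite{rado}.

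\begin{Lemma}\label{lem:plateau}
Let $P$ be a complex metric, and put $\hat P:=\diag(P,iI_2)$. Let $\gamma:\Circ\to\R^n$ be smooth, and put $\Gamma(t):=(\gamma(t),\cos t,\sin t)$. There is an orientation-preserving $C^1$ diffeomorphism $\theta\mapsto t(\theta)$ of~$\Circ$ such that the harmonic extension~$h$ of $\Gamma(t(\theta))$ is $C^1$ on the closed disc and satisfies $z_h^T\hat Pz_h\equiv0$.
\end{Lemma}
\begin{pf}
For $p\in[0,1]$ let $\Gamma_p:=(p\gamma,\cos,\sin)$ and $v:=\Gamma_p'$, so $|v|\ge1$. Below, $K$ and $\psi_\pm$ refer to~$\hat P$.

\emph{Step 1: a compact map.} Let $\mathcal X$ be the affine space of all real $\rho\in C(\Circ)$ with
\be\label{eq:norm}
\int_\Circ\rho(t)\,dt=2\pi,\qquad\int_\Circ\rho(t)e^{it}\,dt=0 .
\ee
For $R>1$ let $\mathcal U_R:=\{\rho\in\mathcal X: 1/R<\rho<R\}$. A positive $\rho\in\mathcal X$ defines a diffeomorphism $\theta(t):=\int_0^t\rho$ of~$\Circ$, with inverse~$t(\theta)$. Put
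\begin{align*}
k(t,s)&:=(v(s)-v(t))\cot\frac{\theta(t)-\theta(s)}2,\\
b_\rho(t)&:=\frac1{2\pi}\int_\Circ k(t,s)\,ds .
\end{align*}
The unit vector $e(t):=(0,\cos t,\sin t)$ is orthogonal to~$v(t)$. Let $g_\rho:=e^Tb_\rho$. Integration by parts gives
\begin{align}
g_\rho(t)&=\frac1{2\pi}\int_\Circ\sin(t-s)\cot\frac{\theta(t)-\theta(s)}2\,ds\label{eq:g1}\\
&=\frac1{2\pi}\int_\Circ\frac{\sin^2\frac{t-s}2}{\sin^2\frac{\theta(t)-\theta(s)}2}\,\rho(s)\,ds\ \ge\ \frac12 .\label{eq:g2}
\end{align}
The inequality follows by replacing the denominator with~$1$ and using~\eqref{eq:norm}. So $b_\rho(t)$ and $v(t)$ are linearly independent, and we may define
\[
N_\rho:=\im\psi_+(b_\rho,v)>0,\qquad \mathcal T_p\rho:=\exp(\ell)/N_\rho .
\]
Here $\ell$ is the unique real trigonometric polynomial of degree at most one for which $\mathcal T_p\rho\in\mathcal X$. It is the minimizer of the strictly convex and coercive function $\ell\mapsto\int_\Circ(\exp(\ell)/N_\rho-\ell)\,dt$. By the implicit function theorem, it depends smoothly on~$N_\rho$.

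Represent $t-s$ by $a\in[-\pi,\pi]$. Then $\theta(t)-\theta(s)=a\bar\rho$, where $\bar\rho$ is the mean of~$\rho$ between $s$ and~$t$. For $\rho\in\overline{\mathcal U_R}$, the pair $(a,\bar\rho)$ stays in a compact subset of $\{\bar\rho>0,\ |a\bar\rho|<2\pi\}$, a set on which $a\cot(a\bar\rho/2)$ is smooth. Since $(v(s)-v(t))/a$ is bounded, $(p,\rho)\mapsto\mathcal T_p\rho$ is continuously differentiable in the uniform norm.

Moreover, $|k|\le c_R$ and $|\partial k/\partial t|\le c_R/|t-s|$, uniformly on $[0,1]\times\overline{\mathcal U_R}$. Splitting the integral at $|t-s|=2\delta$ shows that $b_\rho$ changes by $O(\delta\log(1/\delta))$ over a small distance~$\delta$. By~\eqref{eq:g2}, $(b_\rho(t),v(t))$ stays in a compact set of independent pairs. Hence the functions $\mathcal T_p\rho$ are bounded in~$C^{1/2}$, and form a relatively compact subset of~$\mathcal X$.

\emph{Step 2: fixed points give null discs.} Let $\rho=\mathcal T_p\rho$, and let $h$ be the harmonic extension of $\Gamma_p(t(\theta))$. Since $\rho\in C^{1/2}$, $h$ is $C^1$ on the closed disc. On the circle, with $t':=dt/d\theta=1/\rho$, we have
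\be\label{eq:hr}
h_\theta=t'v,\qquad h_r=\mathcal H(t'v)=b_\rho+(\mathcal Ht')v .
\ee
Thus $\zeta z_h=b_\rho-\psi v$ there, where $\psi:=it'-\mathcal Ht'$. The holomorphic function $\Psi:=\zeta^2z_h^T\hat Pz_h$ vanishes to second order at the origin. By~\eqref{eq:roots}, its boundary values are
\[
\Psi=v^T\hat Pv\,(\psi-\psi_-)(\psi-\psi_+).
\]
The first two factors are in~$C^{1/2}$ and take values in the open upper half-plane. So there is a function~$\Theta$, holomorphic in~$\Disc$ and continuous on its closure, whose imaginary part on the circle is the sum of their arguments. On the circle, $\im(\exp(-\Theta)\Psi)$ therefore has the sign of
\[
\im(\psi-\psi_+)=t'-N_\rho=(\exp(-\ell)-1)N_\rho,
\]
which is the sign of $-\ell(t(\theta))$.

Either $\ell$ does not change sign or it has exactly two zeros. In both cases there is a nonzero trigonometric polynomial $\tilde\ell(\theta)$ of degree at most one with $\tilde\ell(\theta)\ell(t(\theta))\ge0$. Since $\exp(-\Theta)\Psi$ has only Fourier modes of order at least two,
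\[
\int_\Circ\tilde\ell\,\im(\exp(-\Theta)\Psi)\,d\theta=0 .
\]
The integrand has one sign, so $\exp(-\Theta)\Psi$ is real on the circle. It is thus constant, and it vanishes at the origin. We conclude that $\Psi\equiv0$ and $\psi=\psi_+$.

\emph{Step 3: a priori bounds.} Consider all positive fixed points, for all~$p$. By~\eqref{eq:g2}, \eqref{eq:hr}, Step~2 and~\eqref{eq:qc},
\be\label{eq:low}
1/2\le g_\rho=e^Th_r\le K|v|\,t' .
\ee
So $\rho=1/t'$ is uniformly bounded above. Integrating~\eqref{eq:low} in~$\theta$ and using~\eqref{eq:g2} gives a uniform bound on the Douglas integral
\be\label{eq:douglas}
\int_\Circ\int_\Circ\frac{\sin^2\frac{t(\theta_1)-t(\theta_2)}2}{\sin^2\frac{\theta_1-\theta_2}2}\,d\theta_1\,d\theta_2 .
\ee
Lift the maps $t(\theta)$ to increasing functions on~$\R$ with $t(0)=0$. By Helly's theorem, every sequence of them has a pointwise convergent subsequence. By Fatou's lemma, \eqref{eq:douglas} is finite for the limit, and this excludes a jump of size in~$(0,2\pi)$. A jump of size~$2\pi$ would make $e^{it(\theta)}$ constant almost everywhere, whereas its mean is zero by~\eqref{eq:norm}. So the limit is continuous and the convergence is uniform. Hence the maps $t(\theta)$ are equicontinuous: for each $\delta>0$ there is a $\delta'>0$ such that $|t-s|\ge\delta$ implies $|\theta(t)-\theta(s)|\ge\delta'$.

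Now $|k(t,s)|\le c_1|t-s|/|\theta(t)-\theta(s)|$, with $c_1$ depending only on~$\gamma$. Also $t'=N_\rho\le K|b_\rho|$ by~\eqref{eq:rootbd}. Splitting the integral for~$b_\rho$ at $|t-s|=\delta$ yields
\[
\max t'\le Kc_1\big(\delta\max t'+\pi/\delta'\big).
\]
Choosing $\delta\le1/(2Kc_1)$ bounds $\max t'$ uniformly. Thus all the fixed points lie in a single~$\mathcal U_R$.

\emph{Step 4: the case $p=0$.} Here $N_\rho=g_\rho$, and $\rho\equiv1$ is a fixed point by~\eqref{eq:g2}. For any fixed point, $h$ takes values in the last two coordinates, which we identify with~$\Cx$. Step~2 gives $h_\zeta\overline{h_{\bar\zeta}}\equiv0$, so $h$ is holomorphic or antiholomorphic. It restricts to an orientation-preserving homeomorphism of the circle, and $h(0)=0$ by~\eqref{eq:norm}. Hence $h$ is a rotation and $\rho\equiv1$.

The tangent space of~$\mathcal X$ consists of the functions with Fourier modes $|j|\ge2$. By~\eqref{eq:g1}, the derivative of $\rho\mapsto g_\rho$ at $\rho\equiv1$ maps $e^{ijt}$ to
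\[
-\frac{e^{ijt}}{2\pi ij}\int_{-\pi}^{\pi}(1-e^{-ija})\cot\frac a2\,da=-\frac{e^{ijt}}{|j|}.
\]
No mode of order at most one appears, so the derivative of~$\ell$ vanishes. The derivative of~$\mathcal T_0$ thus multiplies the $j$th mode by $1/|j|\le1/2$, and~$1$ is not an eigenvalue. Therefore $\mathcal T_1$ has a fixed point, and Step~2 gives the required disc. \qed
\end{pf}

With these discs at hand, we turn to Thm.~\ref{thm:main}.
\begin{pf}
Let $\eta>0$ be the minimum of $\im(z^*Mz)-|z^T(M-P)z|$ over $|z|=1$, and let $\kappa:=2\|M\|/\eta$. For an absolutely continuous path $\gamma:[0,T]\to\R^n$ with square integrable derivative, put
\[
\mathcal I(\gamma):=\int_0^T\big(\kappa^2|\dot\gamma-F(\gamma)|^2-|\dot\gamma|^2\big)\,dt .
\]
We first show that
\be\label{eq:loop}
\mathcal I(\gamma)\ge0\quad\text{for every closed path }\gamma .
\ee
Condition~\eqref{eq:null} is linear in~$J$, so it is preserved when $F$ is mollified. By approximation, we may assume that $F$ is smooth and that $\gamma$ is smooth and $T$-periodic.

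Fix $\varepsilon\in(0,1]$. After rescaling space and time, Lemma~\ref{lem:plateau} gives a harmonic map $(h,h_0)$ into $\R^n\times\R^2$ that spans the curve
\[
\big(\gamma(t),\ \varepsilon\cos(2\pi t/T),\ \varepsilon\sin(2\pi t/T)\big),\qquad t=t(\theta).
\]
With $z:=z_h$ and $z_0:=z_{h_0}$, it satisfies
\be\label{eq:z0}
z^TPz=-iz_0^Tz_0 .
\ee
By~\eqref{eq:qc} for~$\hat P$, the integral of $|(h,h_0)_r|$ over the circle is at most $K$ times the length of this curve. Green's identity $\int_\Disc|z_h|^2=\int_\Circ h^Th_r\,d\theta$, applied to $h$ and to~$h_0$, then gives
\be\label{eq:energy}
\int_\Disc|z|^2\le c_2,\qquad\int_\Disc|z_0|^2\le c_2\varepsilon,
\ee
with $c_2$ independent of~$\varepsilon$.

On the circle put $\varphi:=e^{i\theta}z/t'$ and $\varphi_0:=e^{i\theta}z_0/t'$. Then $\im\varphi=-\dot\gamma$ and $|\im\varphi_0|=2\pi\varepsilon/T$. Since $Mz$ is holomorphic, $(Mz)^*J(h)z=2\partial_\zeta\big((Mz)^*F(h)\big)$. The divergence theorem gives
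\be\label{eq:green}
\int_\Disc2\re\big((Mz)^*J(h)z\big)=\int_0^T2\re\big(F(\gamma)^TM\varphi\big)\,dt .
\ee

We bound the left-hand side from above. The map~$h$ takes values in the convex hull of~$\gamma$. By~\eqref{eq:null} and compactness, for each $\beta>0$ there is a~$c_\beta$ such that
\[
2\re\big((Mw)^*J(x)w\big)\le\beta|w|^2+c_\beta|w^TPw|
\]
for all $w\in\Cx^n$ and all $x$ in that hull. By~\eqref{eq:z0} and~\eqref{eq:energy}, the left-hand side of~\eqref{eq:green} is at most $c_2(\beta+c_\beta\varepsilon)$.

Next we bound the right-hand side from below. By~\eqref{eq:z0}, $\im(\varphi^TP\varphi)=|\im\varphi_0|^2-|\re\varphi_0|^2\le(2\pi\varepsilon/T)^2$. Since $2\dot\gamma=i(\varphi-\bar\varphi)$,
\begin{align*}
2\re(\dot\gamma^TM\varphi)&=\im(\varphi^*M\varphi)-\im(\varphi^TM\varphi)\\
&\ge\eta|\varphi|^2-(2\pi\varepsilon/T)^2 .
\end{align*}
With $d:=\dot\gamma-F(\gamma)$ we also have
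\[
2|d^TM\varphi|\le\eta\kappa|d||\varphi|\le\tfrac\eta2\big(|\varphi|^2+\kappa^2|d|^2\big).
\]
As $|\varphi|\ge|\dot\gamma|$, the right-hand side of~\eqref{eq:green} is at least $-\frac\eta2\mathcal I(\gamma)-4\pi^2\varepsilon^2/T$. Letting $\varepsilon\to0$ and then $\beta\to0$ proves~\eqref{eq:loop}.

We now define~$V$ as a required supply in the sense of~\cite{willems}: $V(x)$ is the infimum of~$\mathcal I$ over all paths from~$0$ to~$x$, of any duration. Closing these paths by a fixed path from $x$ to~$0$ and using~\eqref{eq:loop} shows that $V(x)$ is finite. Concatenation gives $V(x')-V(x)\le\mathcal I(\gamma)$ for every path~$\gamma$ from $x$ to~$x'$, which is~\eqref{eq:diss}. Traversing $[x,x']$ in either direction at a constant speed $a>\max_{[x,x']}|F|$ costs at most $4\kappa^2a|x-x'|$, and this gives~\eqref{eq:Vlip}.

Finally, along a bounded solution of $\dot x=F(x)$ the function~$V$ is bounded, so $\dot x$ is square integrable. It is also uniformly continuous. Hence $F(x(t))\to0$. \qed
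\end{pf}

\begin{Remark}\label{rem:dual}
The hypothesis of Corollary~\ref{cor:lurie} is invariant under transposition of the linear system. By~\eqref{eq:MP}, $M$ is invertible. Put $\tilde M:=\bar M^{-1}$, $\tilde P:=\tilde M^T\bar P\tilde M$ and $\tilde z:=\overline{Mz}$. Then $\tilde M\tilde z=\bar z$, so
\begin{gather*}
\tilde z^*\tilde M\tilde z=z^*Mz,\qquad \tilde z^T\tilde M\tilde z=\overline{z^TMz},\\
\tilde z^T\tilde P\tilde z=\overline{z^TPz}.
\end{gather*}
The form in~\eqref{eq:ari} equals $2\re((Mz)^*Az)+|B^TMz|^2+|Cz|^2$. It is unchanged when $(A,B,C,M,z)$ is replaced by $(A^T,C^T,B^T,\tilde M,\tilde z)$. So if $(M,P)$ works for $(A,B,C)$, then $(\tilde M,\tilde P)$ works for $(A^T,C^T,B^T)$.
\end{Remark}

\section{An Application: the oscillation threshold of a networked system}\label{sec:app}
Let $n\ge2$, $D\succ0$ and $W\in\R^{n\times n}$. With $\Phi=-f$, the network~\eqref{eq:hop} is the Lurie system with
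\[
(A,B,C)=(-D,W,I_n),\quad G(s)=(sI_n+D)^{-1}W,
\]
and~\eqref{eq:fr} is the one with
\[
(A,B,C)=(-D,I_n,W),\quad G(s)=W(sI_n+D)^{-1}.
\]
We assume no relation between $D$ and~$W$, and no symmetry, monotonicity or smoothness of~$f$.

\begin{Theorem}\label{thm:net}
Consider~\eqref{eq:hop} or~\eqref{eq:fr} with $D\succ0$. Define $\nu(G)$ by~\eqref{eq:nu}, and fix $L>0$.
\begin{enumerate}
\item[(a)] If $L\nu(G)<1$ then, for every $L$-Lipschitz $f:\R^n\to\R^n$, the network has an energy function as in Thm.~\ref{thm:main}, and every bounded solution converges to an equilibrium.
\item[(b)] If $L\nu(G)>1$ then there is a real matrix~$\Delta$ with $\|\Delta\|<L$ such that the network with $f(y)=\Delta y$ has a non-constant periodic solution.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Thus $1/\nu(G)$ is the oscillation threshold both for linear and for nonlinear feedback. Computing it requires a search over one scalar. If $f$ is bounded then all solutions are bounded, so in case~(a) they all converge. If $f$ is restricted to act coordinatewise then (a) still applies, but the matrix~$\Delta$ in~(b) need not be diagonal.
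\end{Remark}

\begin{pf}
Absorbing $L$ into~$W$, we may assume that $L=1$. Transposing $G_\tau$ and exchanging its blocks shows that $\nu(G^T)=\nu(G)$. For~\eqref{eq:fr} we have $G_\tau=\hat WD_\tau^{-1}$, where
\[
\hat W:=\begin{bmatrix}W&0\\0&W\end{bmatrix},\qquad D_\tau:=\begin{bmatrix}D&\tau I_n\\0&D\end{bmatrix}.
\]
By Sylvester's law of inertia,
\be\label{eq:inertia}
\sigma_2(G_\tau)<1\iff\lambda_2(\hat W^T\hat W-D_\tau^TD_\tau)<0 .
\ee

\emph{Step 1: the complex metric.} Suppose that $\nu(G)<1$. We verify the hypothesis of Corollary~\ref{cor:lurie}. By Remark~\ref{rem:dual}, it suffices to consider~\eqref{eq:fr}. Choose $\tau$ with $\sigma_2(G_\tau)<1$. Rescaling time replaces $(D,W)$ by $(D/\tau,W/\tau)$ and $f(y)$ by $f(\tau y)/\tau$, so we may take $\tau=1$. By~\eqref{eq:inertia}, there is an $\varepsilon>0$ such that, with $\Sigma:=W^TW-D^2+\varepsilon I_n$, the matrix
\[
S:=\begin{bmatrix}\Sigma&-D\\-D&\Sigma-I_n\end{bmatrix}
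\]
satisfies $\lambda_2(S)<0$. For $Y\in\Cx^{2n}$ it follows that
\be\label{eq:lorentz}
Y^TSY=0\ \Longrightarrow\ Y^*SY\le0 .
\ee
Otherwise $\re Y$ and $\im Y$ would be $S$-orthogonal and would give the same positive value of the form, so $S$ would be positive definite on a plane.

Let $E:=\Sigma+D$, and define the complex symmetric matrices
\begin{gather*}
\Lambda:=E\big((1-i)E-I_n\big)^{-1},\\
M_0:=D+\Lambda,\qquad P_0:=M_0-i\Lambda^2 .
\end{gather*}
The inverse exists because $E$ is real and symmetric. For $z\in\Cx^n$ put $\xi:=\Lambda z$, so that
\be\label{eq:xi}
Ez=\big((1-i)E-I_n\big)\xi .
\ee
An eigenvalue~$a$ of~$E$ corresponds to the eigenvalue $a/(a-1-ia)$ of the normal matrix~$\Lambda$, and the imaginary part of this number equals its squared modulus. Therefore
\be\label{eq:weak}
\im(z^*M_0z)=|\xi|^2\ge|\xi^T\xi|=|z^T(M_0-P_0)z| .
\ee

Let $Y:=(z-\xi,\xi)\in\Cx^{2n}$. Expanding and using~\eqref{eq:xi} gives
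\begin{align*}
Y^*SY&=z^*\Sigma z-2\re(\xi^*Ez)+\xi^*(2E-I_n)\xi\\
&=z^*\Sigma z+|\xi|^2,\\
Y^TSY&=z^T\Sigma z-2\xi^TEz+\xi^T(2E-I_n)\xi\\
&=z^T\Sigma z+\xi^T(2iE+I_n)\xi .
\end{align*}
Since $D=E-\Sigma$ and $Ez+\xi=(1-i)E\xi$, we also have
\begin{align*}
z^TP_0z&=-z^T\Sigma z+(1-i)\xi^TEz-i\xi^T\xi\\
&=-z^T\Sigma z-\xi^T(2iE+I_n)\xi=-Y^TSY .
\end{align*}
For $(A,B,C)=(-D,I_n,W)$ and $M=M_0$, the left-hand side of~\eqref{eq:ari} is
\[
|(M_0-D)z|^2+z^*(W^TW-D^2)z=Y^*SY-\varepsilon|z|^2 .
\]
By~\eqref{eq:lorentz}, this is at most $-\varepsilon|z|^2$ whenever $z^TP_0z=0$.

Now take $M:=M_0+i\delta I_n$ and $P:=P_0+i\delta I_n$, with $\delta>0$. Then~\eqref{eq:MP} follows from~\eqref{eq:weak}. Condition~\eqref{eq:ari} holds for small~$\delta$: otherwise a limit of violating unit vectors, as $\delta\to0$, would contradict the last estimate. By Corollary~\ref{cor:lurie}, the function~$V$ exists, and the limit set of every bounded solution consists of equilibria.

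\emph{Step 2: convergence to a single point.} Let $F$ be the vector field. We claim that there are a linear functional~$l$ and a constant~$c_3$ such that, for all $x,x'$,
\be\label{eq:err}
|x-x'|\le c_3\big(|l(x-x')|+|F(x)-F(x')|\big).
\ee
Write $s_j:=\sigma_j(G(0))$, $w:=x-x'$ and $w':=F(x)-F(x')$. Since $G(0)$ is a submatrix of~$G_\tau$, we have $s_2<1$. For~\eqref{eq:hop}, $w=G(0)(f(x)-f(x'))-D^{-1}w'$. If $b$ is a leading left singular vector of~$G(0)$, then
\[
|w|\le|b^Tw|+s_2|w|+|D^{-1}w'| .
\]
For~\eqref{eq:fr}, $|Dw|\le|G(0)Dw|+|w'|$. If $b$ is a leading right singular vector, then
\[
|Dw|\le s_1|b^TDw|+s_2|Dw|+|w'| .
\]
In both cases~\eqref{eq:err} follows.

We conclude with the finite-length argument of \L{}ojasiewicz. Suppose that the limit set~$\Omega$ of a bounded solution is not a point. It is compact and connected, and $l$ is injective on it by~\eqref{eq:err}. So $l(\Omega)$ is an interval of positive length. Whenever $l(x(t))\in l(\Omega)$, there is an $\bar x\in\Omega$ with $|x(t)-\bar x|\le c_3|\dot x(t)|$. We have $V(\bar x)=\lim_{s\to\infty}V(x(s))$, $F(\bar x)=0$, and $F$ is Lipschitz. Hence~\eqref{eq:diss} and~\eqref{eq:Vlip} give, at such times,
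\[
\mathcal E(t):=\int_t^\infty|\dot x|^2\,ds\le V(x(t))-V(\bar x)\le c_4^2|\dot x(t)|^2 ,
\]
with $c_4$ independent of~$t$. Since $\mathcal E>0$, this implies $|\dot x|\le-2c_4\frac d{dt}\sqrt{\mathcal E}$. The total length travelled at these times is therefore finite. But $l(x(t))$ crosses the middle third of $l(\Omega)$ infinitely often. This contradiction proves~(a).

\emph{Step 3: oscillation above the threshold.} Suppose that $\nu(G)>1$. Transposition preserves eigenvalues, so it again suffices to consider~\eqref{eq:fr}. For $Z=G(i\omega)$ with $\omega>0$, the matrix in~\eqref{eq:qiu} is $\hat W\tilde D^{-1}$, where
\[
\tilde D:=\begin{bmatrix}D&\omega\beta^{-1}I_n\\-\omega\beta I_n&D\end{bmatrix}.
\]
Put $\tau:=\omega/\beta$ and $a:=\omega\|D^{-1}\|$. For $0<\beta\le1$,
\[
\|\tilde DD_\tau^{-1}-I_{2n}\|\le\omega\beta\|D_\tau^{-1}\|\le a+a^2 .
\]
Hence $\nu(G)\le\sigma_2(G_\tau)\le(1+a+a^2)\sigma_2(\hat W\tilde D^{-1})$. By~\eqref{eq:qiu}, $\mu_\R(G(i\omega))>1$ for small $\omega>0$. So there is a real~$\Delta$ with $\|\Delta\|<1$ and $\det(I_n-\Delta G(i\omega))=0$. Then $\pm i\omega$ are eigenvalues of $-D+\Delta W$, which proves~(b). \qed
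\end{pf}

For $D=\alpha I_n$, the singular values of~$G_\tau$ are $r^{\pm1}\sigma_j(W)/\alpha$, where $r$ ranges over $(1,\infty)$ as $\tau$ varies. So~\eqref{eq:nu} evaluates to $\sqrt{\sigma_1(W)\sigma_2(W)}/\alpha$. There is also a closed form for heterogeneous first-order agents under arbitrary coupling.

\begin{Corollary}\label{cor:diag}
For the network $\dot x_j=-\alpha_jx_j+w_jf_j(x)$, $j=1,\dots,n$, with all $\alpha_j,w_j>0$, the threshold is
\be\label{eq:diag}
\frac1{\nu(G)}=\min_{j\ne k}\sqrt{\frac{\alpha_j^2/w_j+\alpha_k^2/w_k}{w_j+w_k}} .
\ee
\end{Corollary}
\begin{pf}
Apply~\eqref{eq:inertia} with $W=L\diag(w_j)$. The matrix splits into the blocks
\[
\begin{bmatrix}Lw_jr_j&-\tau\alpha_j\\-\tau\alpha_j&Lw_jr_j-\tau^2\end{bmatrix},\qquad r_j:=Lw_j-\frac{\alpha_j^2}{Lw_j},
\]
with determinants $L^2w_j^2(r_j^2-\tau^2)$. A block is negative definite exactly when $r_j<-\tau$, and positive semi-definite exactly when $r_j\ge\tau$. Order the agents so that $r_1\ge r_2\ge\cdots$. Then $\lambda_2<0$ if and only if $r_1<\tau<-r_2$. Such a $\tau>0$ exists if and only if $r_1+r_2<0$, that is, if and only if $L$ is smaller than the right-hand side of~\eqref{eq:diag}. \qed
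\end{pf}

For $W=I_n$, the threshold is the root mean square of the two smallest decay rates, whereas~\eqref{eq:old} gives their arithmetic mean. More generally, the choice $f(x)=Lx$ shows that $2$-contraction of the whole class, in any norm, requires $L<(\alpha_j+\alpha_k)/(w_j+w_k)$ for all $j\ne k$. For two agents with $w_2=1/w_1$ and fixed decay rates, this bound tends to zero as $w_1\to\infty$, while~\eqref{eq:diag} tends to~$\alpha_2$.

As a concrete case, consider the Hopfield network
\[
\dot x=-\diag(1,5,6)\,x+\diag(15,1,2)\,U\tanh(x),
\]
where $U$ is any matrix with $\|U\|\le1$. Here $f(x)=U\tanh(x)$ is bounded and $1$-Lipschitz, and~\eqref{eq:diag} equals $\sqrt{271/255}>1$. So every solution converges, for every such~$U$. For $U=I_3$ there are three hyperbolic equilibria, and the eigenvalues at the origin are $14,-4,-4$. Hence for all admissible~$U$ near~$I_3$ the network is multistable and is not $k$-contractive for any~$k$, in any norm.

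\section{Conclusion}
Allowing the metric to be complex turns the $2$-contraction test into a more general criterion for the existence of an energy function. For Hopfield-type and firing-rate networks with a symmetric positive definite decay matrix, it covers every Lipschitz constant below the threshold at which linear feedback starts to oscillate. We leave open the behaviour at the threshold itself, the exact threshold for coordinatewise activations, and a transfer-function test for~\eqref{eq:MP} and~\eqref{eq:ari} for a general linear part.

\end{document}
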